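# Exact complementarity conditions for regular, stable feedback Stackelberg-Nash equilibria without separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns constrained two-player difference games in which every period has a leader-follower interaction and a simultaneous one. For separable costs, Mohapatra, Reddy and Zaccour stated that the feedback Stackelberg-Nash (FSN) solution is obtained from an unconstrained game with frozen parameters. We give a counterexample and prove an exact replacement. For smooth games, along paths that satisfy explicit regularity conditions, a parametric recursion gives necessary and sufficient conditions for a stable local FSN solution. This is the global solution when the game has one whose stage problems are convex and uniquely solvable. Neither separability nor strict complementarity is needed. In the linear-quadratic case, the regular stable paths are characterized by one mixed linear complementarity problem and a definiteness test. If the simultaneous decisions do not enter the dynamics, this problem has $O(4^K)$ unknowns for horizon $K$. That order is necessary among formulations whose coefficients are polynomials of bounded degree in the cost data of the simultaneous stage.

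## I. Introduction

A feedback equilibrium of a dynamic game prescribes an optimal action at every state, including states reached only after a deviation. Each player must therefore anticipate how her action changes all later decisions. Inequality constraints make this difficult even in linear-quadratic (LQ) games. Later decisions become nonsmooth functions of the state, and an earlier player may find it optimal to stop exactly at a kink.

Mohapatra, Reddy and Zaccour [1] introduced *quasi-hierarchical* games and their feedback Stackelberg-Nash (FSN) solution. In each period, a leader and a follower choose $u^1$ and $u^2$ in turn. They then choose constrained variables $v^1$ and $v^2$ simultaneously. Firms that invest in sequence and then compete in quantities are a typical case.

The main result of that paper [1, Theorem IV.2] assumes separable costs. It identifies the FSN solution with the feedback Stackelberg solution of an unconstrained game, in which later simultaneous decisions and their multipliers are frozen as parameters. Its LQ form [1, Theorem V.2] computes the parameters from one linear complementarity problem (LCP) of size linear in the horizon $K$. Cross terms between $u$ and $v$, and dynamics that depend on $v$, are left open.

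Both statements fail as written (Example IV.1). Our aims are to prove a correct theorem of the same form without separability, and to determine how large the LCP must be.

### A. Related literature

Unconstrained feedback Stackelberg games are treated in [2]. The frozen-parameter method originates in [3].

Trajectory-level conditions for local equilibria with constraints were obtained in [4] for feedback Nash games and in [5] for feedback Stackelberg games. They require differentiable downstream policies, and the necessary conditions in [5] assume strict complementarity. Section VI shows that strict complementarity fails on an open set of games.

Laine [6] treats kinks in networks of quadratic programs without the rank condition used below. He represents solution graphs as unions of polyhedra and examines the pieces adjacent to a point, of which there can be exponentially many. Ghosh and Reddy [7] give an exact complementarity formulation for open-loop Stackelberg games. Exponentially large nested Karush-Kuhn-Tucker (KKT) systems also arise in games of ordered preference [8].

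For a single move, our tools come from optimization with complementarity constraints. The sign conditions below are the strong stationarity conditions of [9]. Partial strict complementarity and the exact penalty appear in [10], and strong stability of stationary points is characterized in [11]. Our stability notion adapts that of [12]. What we add is a class of parametric models that is preserved by every regular move, so that the analysis passes through any number of periods.

### B. Contributions

First, we give necessary and sufficient parametric conditions for a regular path of a smooth game to be a stable local FSN path (Theorem IV.1). Costs may have cross terms, all decisions may be constrained, and constraints may be weakly active. The simultaneous decisions may enter the dynamics at any move that inherits no kink from downstream. Under convexity the conclusion is global (Corollary IV.1).

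Second, for LQ games we construct one LCP that, with a definiteness test, characterizes the regular stable paths (Theorem V.1). The rank condition at sequential moves holds generically in the class of [1] when the system, input and own-control weight matrices are invertible (Proposition V.1).

Third, the LCP has size $O(4^K)$ when $v$ does not enter the dynamics. We prove a matching lower bound for formulations whose coefficients have bounded polynomial degree in the simultaneous-stage costs (Theorem V.2). This class contains both our formulation and that of [1].

We do not prove that an equilibrium exists, and we do not characterize irregular paths.

Sections II and III introduce the game and its solutions. Section IV develops the recursion, Section V treats the LQ case, Section VI gives an illustration, and Section VII concludes.

**Notation.** A prime denotes transposition, $\partial_x$ a Jacobian, and $x^+=\max(x,0)$. Vector inequalities are componentwise. A *P-matrix* is a square matrix whose principal minors are positive. We use two standard facts.

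- **(F1)** If $M$ is a P-matrix and $\xi_j(M\xi)_j=0$ for all $j$, then $\xi=0$ [14].
- **(F2)** Let $F$ be smooth, $F(\bar z,0)=0$, and $\partial_\lambda F(\bar z,0)$ a P-matrix. For $z$ near $\bar z$, the problem $0\le\lambda\perp F(z,\lambda)\ge0$ has exactly one solution in a fixed neighborhood of $0$, and this solution is Lipschitz in $z$ [13].

## II. Preliminaries

### A. Dynamic game with inequality constraints

The initial state $x_0\in\mathbb R^n$ is given. The dynamics and the cost of player $i\in\{1,2\}$ are

$$x_{k+1}=f_k(x_k,u_k,v_k),\qquad J^i=\sum_{k=0}^{K-1}g_k^i(x_k,u_k,v_k)+g_K^i(x_K,v_K). \tag{1}$$

In period $k<K$, player 1 chooses $u_k^1$, then player 2 chooses $u_k^2$, and then both choose $v_k^1,v_k^2$. Period $K$ has only the simultaneous stage.

Each decision may be subject to inequality constraints. These may involve the state and the decisions of that period up to and including the current stage. Sign constraints are counted among them. All data are $C^\infty$. Let $\ell$ bound the number of scalar decisions plus constraints in one period.

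We call the game *separable* if, as in [1], neither the dynamics depend on $v$ nor the constraints on $u$, and each $g_k^i$ is a function of $(x,u)$ plus a function of $(x,v)$.

### B. Quasi-hierarchical interaction and information structure

Number the stages as *moves* $t=0,\dots,T-1$, where $T=3K+1$. A move is *sequential* if one player acts and *simultaneous* if both do. The *position* $z_t$ consists of the state and the relevant earlier decisions of the period. The final position $z_T$ is a single point.

At move $t$, the action $a$ leads to $z_{t+1}=f_t(z_t,a)$ and costs $g_t^i(z_t,a)$. Each acting player must satisfy $h_t^i(z_t,a)\ge0$, and $h_t$ stacks these constraints. Write $J_t^i(z,\mathbf a)$ for the cost of a tail of actions $\mathbf a=(a_t,\dots,a_{T-1})$ played from $z$.

In a separable game, the simultaneous stage depends only on $x_k$ and does not affect the rest of the game. We then list it first in its period, which does not change the solutions.

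A feedback law is a map $a_t=\gamma_t(z_t)$. The tail generated by the laws from position $z$ is denoted by $\Gamma_t(z)$.

## III. Feedback Stackelberg-Nash solution

Let $Z_T=\{z_T\}$. Going backwards, call $a$ feasible at $z$ if $h_t(z,a)\ge0$ and $f_t(z,a)\in Z_{t+1}$. Let $Z_t$ be the set of positions with a feasible action. Given feasible laws, put $W_T^i=0$ and

$$Q_t^i(z,a)=g_t^i(z,a)+W_{t+1}^i(f_t(z,a)),\qquad W_t^i(z)=Q_t^i(z,\gamma_t(z)). \tag{2}$$

We set $Q_t^i=+\infty$ if $a$ violates player $i$'s constraints or leads outside $Z_{t+1}$.

**Definition III.1.** The laws form an *FSN solution* if, for every $t$ and $z\in Z_t$, no acting player $i$ can lower $Q_t^i(z,\cdot)$ by deviating from $\gamma_t(z)$.

For separable games this is the recursion of [1, Theorem IV.1]. There the follower's reply must also be unique, as it is in all our examples.

The functions (2) need not be convex. As in [4]–[6], we therefore also use a local concept.

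**Definition III.2.** A feasible path $(\bar z_t,\bar a_t)_t$ from $x_0$ is a *stable FSN path* if there are Lipschitz laws near $\bar z_t$, with $\gamma_t(\bar z_t)=\bar a_t$, and neighborhoods $\mathcal A_t$ of $\bar a_t$, with the following properties. Here (2) is formed from these local laws.

- **(a)** At a simultaneous move, for $z$ near $\bar z_t$, the action $\gamma_t(z)$ is a Nash equilibrium against deviations within $\mathcal A_t$.
- **(b)** At a sequential move of player $i$, for $(z,\varepsilon)$ near $(\bar z_t,0)$, the function
$$a\mapsto Q_t^i(z,a)-\varepsilon'\big(a,\Gamma_{t+1}(f_t(z,a))\big)$$
has a unique minimizer on $\mathcal A_t$. The minimizer is Lipschitz in $(z,\varepsilon)$ and equals $\gamma_t(z)$ when $\varepsilon=0$.

Condition (b) says that small prices on present and future actions cause only a small change in the mover's choice.

## IV. Recursive formulation of the FSN solution

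We first show why the parameters cannot simply be frozen. In all examples, a simultaneous decision that is not mentioned is *idle*. It lies in $[0,2]$, costs its owner $\frac12(v^i-1)^2$, and affects nothing else.

**Example IV.1.** Let $K=1$, $x_1=x_0+u^1+u^2$ and $-1<x_0<0$. The leader's terminal decision $v$ satisfies $0\le v\le x_1+10$, and

$$J^1=\tfrac12(u^1)^2+\tfrac12(v-x_1)^2-x_1,\qquad J^2=\tfrac12(u^2)^2+v .$$

The terminal equilibrium is $v=x_1^+$ for $x_1\ge-10$. The game is separable, its simultaneous stages are diagonally strictly convex with compact feasible sets, and the follower's objective is strictly convex. The two stage Hessians of the frozen game are $1$ and $2$. Thus the assumptions of [1, Theorems IV.2 and V.2] hold; a solution of their LCP is exhibited below.

Put $r=x_0+u^1$. The follower chooses

$$x_1=\max(r,-10)\ \ (r\le0),\qquad x_1=0\ \ (0\le r\le1),\qquad x_1=r-1\ \ (r\ge1).$$

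The leader's cost is continuous in $r$. On the four intervals separated by $-10$, $0$ and $1$, its derivative is

$$r-x_0<0,\qquad 2r-x_0-1<0,\qquad r-x_0>0,\qquad r-x_0-1>0 .$$

The unique FSN path is therefore $(u^1,u^2,v)=(-x_0,0,0)$.

Freezing $v$ and the multipliers at their values on this path gives $u^1=(1-x_0)/2\ne-x_0$. The LCP of [1] is solved by $v=x_0+1$ with zero multipliers, which gives $(u^1,u^2)=(1,0)$. This is not the FSN path either. Hence both theorems fail. ∎

The proof in [1] holds the downstream parameters fixed while minimizing over the next state, although they depend on that state. This drops the strategic effect familiar from [16]. We keep it by eliminating all variables that respond smoothly and retaining one parameter for each kink.

Fix a feasible path. Unless stated otherwise, derivatives are evaluated on it, with parameters equal to zero.

**Definition IV.1.** A *model* at move $t$ consists of smooth maps $\Xi_t(z,\lambda)$ and $F_t(z,\lambda)\in\mathbb R^{d_t}$, defined near $(\bar z_t,0)$ with $\lambda\in\mathbb R^{d_t}$, such that

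- $\Xi_t(\bar z_t,0)=(\bar a_t,\dots,\bar a_{T-1})$ and $F_t(\bar z_t,0)=0$;
- $\partial_\lambda F_t$ is a P-matrix and $\partial_\lambda\Xi_t$ is injective.

Let $\lambda_t(z)$ be the solution, given by (F2), of

$$0\le\lambda\perp F_t(z,\lambda)\ge0 . \tag{3}$$

The model *represents* the laws if $\Gamma_t(z)=\Xi_t(z,\lambda_t(z))$ near $\bar z_t$. Its parametric values are $V_t^i(z,\lambda)=J_t^i(z,\Xi_t(z,\lambda))$.

The model at $T$ is empty. Given a model at $t+1$, define the following functions of $(z,a,\lambda)$:

$$w=F_{t+1}(f_t(z,a),\lambda),\qquad X=\big(a,\Xi_{t+1}(f_t(z,a),\lambda)\big),\qquad q^i=J_t^i(z,X). \tag{4}$$

Note that $\partial_{(a,\lambda)}X$ is injective.

### A. Simultaneous interaction

Put $L^i=q^i-\mu^{i\prime}h_t^i$. The test at this move is that the KKT conditions hold on the path:

**(N)** $\nabla_{a^i}L^i=0$ for $i=1,2$, and $0\le\mu\perp h_t\ge0$.

When (N) holds, let $h_+$ and $h_0$ be the active constraints with positive and with zero multipliers. Denote their multipliers by $\mu_+$ and $\mu_0$, and keep all other multipliers at zero. The move is *regular* if:

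- **(R1)** $f_t$ does not depend on $a$, or $d_{t+1}=0$.
- **(R2)** Each player's active constraints have linearly independent gradients in her own action.
- **(R3)** If (N) holds, then $\nabla^2_{a^ia^i}L^i\succ0$, and the equations $\nabla_{a^1}L^1=0$, $\nabla_{a^2}L^2=0$, $h_+=0$ have a nonsingular Jacobian in $(a,\mu_+)$. After their solution $a(z,\lambda,\mu_0)$ is substituted, $\partial_{\mu_0}h_0$ is a P-matrix.

If (N) holds, take $(\lambda,\mu_0)$ as the new parameter and put

$$\Xi_t=X,\qquad F_t=(w,h_0),\qquad\text{evaluated at }a=a(z,\lambda,\mu_0). \tag{5}$$

**Remark IV.1.** Suppose that $v$ does not enter the dynamics, and that each player's constraints are affine and do not involve the other's simultaneous decision. Let $D$ be the Jacobian of $(\nabla_{a^1}g_t^1,\nabla_{a^2}g_t^2)$ in $a$, and assume $D+D'\succ0$ as in [1]. Then (R2) implies regularity. Indeed, the Jacobian in (R3) is a nonsingular saddle-point matrix. A variation $\dot\mu_0\ne0$ gives $\dot a\ne0$ by (R2), and hence $\dot\mu_0'\dot h_0=\dot a'D\dot a>0$.

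**Lemma IV.1.** Let the model at $t+1$ represent the downstream laws, and let the move be regular. A law satisfying Definition III.2(a) exists if and only if (N) holds. It is then unique near $\bar z_t$, and (5) is a model representing the laws from $t$ on.

*Proof.* By (R1), the downstream parameter $\lambda$ does not depend on $a$, so each player's cost is smooth in $a$. By (R2), every local equilibrium near the path satisfies the KKT conditions, with multipliers close to those on the path. In particular, (N) is necessary.

Assume (N). Near the path, the KKT conditions amount to $a=a(z,\lambda,\mu_0)$ and $0\le\mu_0\perp h_0\ge0$. The parameter Jacobian of $F_t$ is block triangular with P-matrices on its diagonal, so it is a P-matrix. Hence (F2) gives a locally unique Lipschitz KKT solution.

This solution is an equilibrium. Since $L^i$ is convex in $a^i$ on a fixed neighborhood, every feasible deviation $\tilde a$ in it satisfies
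$$q^i(\tilde a)\ge L^i(\tilde a)\ge L^i(a)=q^i(a).$$

Finally, let $(\dot\lambda,\dot\mu_0)$ lie in the kernel of the parameter Jacobian of $\Xi_t$. Injectivity of $\partial_{(a,\lambda)}X$ gives $\dot a=0$ and $\dot\lambda=0$. Then $\dot h_0=0$, so $\dot\mu_0=0$ by (R3). ∎

### B. Sequential interaction

Let player $i$ move, and let $b(z,a)$ collect her active constraints. The move is *regular* if

**(R4)** $\partial_a(w,b)$ has full row rank.

Choose a matrix $E$ such that $\partial_a(Ea,w,b)$ is square and invertible. For each $z$ near $\bar z_t$, the quantities

$$\eta=E(a-\bar a_t),\qquad y=(\lambda,w,b)$$

are local coordinates for $(a,\lambda)$. Write $\tilde q$ and $\tilde X$ for $q^i$ and $X$ in these coordinates, and put

$$\kappa=\nabla_y\tilde q=(\alpha,\beta,\mu),$$

with blocks corresponding to $\lambda,w,b$. Let $y_+$ consist of the coordinates with $\kappa_j>0$. Let $\theta$ consist of the others, and put $\zeta=(\eta,\theta)$. The tests are:

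- **(S1)** $\nabla_\eta\tilde q=0$, $\ \kappa\ge0$, and $\alpha+\beta>0$.
- **(S2)** $H_t:=\nabla^2_{\zeta\zeta}\tilde q\succ0$.

If they hold, set $y_+=0$, freeze $\theta$, and let $\eta(z,\theta)$ be the *unconstrained* local minimizer of $\tilde q$. Take $\theta$ as the new parameter and put

$$\Xi_t(z,\theta)=\tilde X\big|_{\eta=\eta(z,\theta),\ y_+=0},\qquad F_t=\nabla_\theta V_t^i . \tag{6}$$

Under (S1), each pair $(\lambda_j,w_j)$ has a member in $y_+$. Consider a variation within $\{y_+=0\}$, at fixed $z$, with $\dot a=0$. It has $\dot w=(\partial_\lambda F_{t+1})\dot\lambda$ and $\dot\lambda_j\dot w_j=0$ for all $j$, so it vanishes by (F1). Thus

$$\text{(S1) implies that }\partial_\zeta a\text{ is injective.} \tag{7}$$

**Lemma IV.2.** Let the model at $t+1$ represent the downstream laws, and let the move be regular. A law satisfying Definition III.2(b) exists if and only if (S1) and (S2) hold. It is then unique near $\bar z_t$, and (6) is a model representing the laws from $t$ on.

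*Proof.* By (F2), feasible actions near $\bar a_t$, with their downstream parameters, correspond exactly to the points $(\eta,y)$ near $0$ with
$$y\in Y:=\{y\ge0:\ \lambda'w=0\}.$$
The correspondence is Lipschitz in both directions. The mover therefore minimizes $\varphi=\tilde q-\varepsilon'\tilde X$ over $y\in Y$ near $0$.

On a small box around $0$, and for $(z,\varepsilon)$ near $(\bar z_t,0)$, the function $\varphi$ is strictly increasing in each coordinate of $y_+$. Lowering a coordinate towards zero preserves membership in $Y$. Hence every minimizer near $0$ has $y_+=0$.

*Sufficiency.* By (S1), the part of $Y$ with $y_+=0$ is $\{\theta\ge0\}$. By (S2), $\varphi$ is uniformly strongly convex in $\zeta$ on the box. It therefore has a unique minimizer, which is Lipschitz in $(z,\varepsilon)$ and is zero at $(\bar z_t,0)$.

For $\varepsilon=0$, the minimizer is characterized by $\eta=\eta(z,\theta)$ and $0\le\theta\perp\nabla_\theta\tilde q\ge0$. By the envelope theorem, the last condition is (3). The matrix $\partial_\theta F_t$ is a Schur complement of $H_t$, so it is positive definite. The map $\partial_\theta\Xi_t$ is injective because $\partial_{(\eta,y)}\tilde X$ is.

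*Necessity.* Fix $z=\bar z_t$. Every $\eta$-axis and every nonnegative $y$-axis is feasible, so $\nabla_\eta\tilde q=0$ and $\kappa\ge0$. In particular, $\nabla_\zeta\tilde q=0$. Let $C$ be the closed cone of feasible $\zeta$ with $y_+=0$. Its convex hull is $\{\theta\ge0\}$.

Since $\partial_\zeta\tilde X$ is injective, there is a linear map $p\mapsto\varepsilon(p)$ with $(\partial_\zeta\tilde X)'\varepsilon(p)=p$. Let $\zeta(p)$ be the minimizer for $\varepsilon(p)$. As $s\downarrow0$, the maps $p\mapsto\zeta(sp)/s$ are uniformly Lipschitz on bounded sets and vanish at $0$. A subsequence converges locally uniformly to a continuous map $\zeta_0$ with values in $C$.

Compare the cost of $\zeta(sp)$ with that of $s\zeta$, for $\zeta\in C$. Dividing by $s^2$ and passing to the limit shows that $\zeta_0(p)$ attains

$$\sigma(p)=\max_{\zeta\in C}\big\{p'\zeta-\tfrac12\zeta'H_t\zeta\big\}.$$

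Thus $\sigma$ is finite and convex, and every maximizer is a subgradient of $\sigma$ at $p$. If $\xi$ is any subgradient at $p$, monotonicity gives $(\zeta_0(p+se)-\xi)'e\ge0$ for all $e$ and $s>0$. Letting $s\downarrow0$ gives $\xi=\zeta_0(p)$. So the subgradient and the maximizer are both unique.

The convex conjugate $\sigma^*$ is at most $\frac12\zeta'H_t\zeta$ on $C$, so it is finite on $\{\theta\ge0\}$. At any point $\zeta$ with $\theta>0$ it has a subgradient $p$, and then $\zeta$ is a subgradient of $\sigma$ at $p$ [15, Theorems 23.4 and 23.5]. Hence $\zeta=\zeta_0(p)\in C$.

It follows that no complementary pair has both members in $\theta$, which means $\alpha+\beta>0$. Moreover, such a $\zeta$ is an interior point of $C$ and the unique maximizer of a quadratic with Hessian $-H_t$. Therefore $H_t\succ0$. ∎

### C. Necessary and sufficient conditions for an FSN solution

Run (5) and (6) backwards from $t=T-1$, and stop if a test fails. The path is *regular* if every move reached by this recursion is regular.

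**Theorem IV.1.** A regular path of the game (1) is a stable FSN path if and only if it passes (N) at every simultaneous move and (S1), (S2) at every sequential move. In that case the laws are unique near the path and satisfy

$$\Gamma_t(z)=\Xi_t(z,\lambda_t(z)),\qquad W_t^i(z)=V_t^i(z,\lambda_t(z)), \tag{8}$$

where $\lambda_t(z)$ solves (3). Moreover, $d_t\le2\ell$ for every horizon.

*Proof.* The empty model represents the empty tail at $T$. Suppose that the downstream conditions of Definition III.2 hold and that the resulting laws are uniquely represented by the model at $t+1$. Move $t$ is then reached, so it is regular. Lemma IV.1 or IV.2 shows that its condition in Definition III.2 is equivalent to its test, and supplies the next model. Backward induction gives the equivalence, uniqueness and (8).

At a sequential move, (S1) and (R4) give $d_t\le d_{t+1}+\dim b\le\dim a_t$. A simultaneous move adds at most $\dim a_t$ parameters by (R2), and no two simultaneous moves are adjacent. ∎

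**Corollary IV.1.** Suppose that the game has an FSN solution with the following two properties at every move and position. Each acting player's $Q_t^i$ is convex in her own action, and the minimizer or Nash equilibrium is unique.

1. A regular path that passes all tests is the FSN path, and (8) gives the FSN laws and values near it.
2. If the objectives at sequential moves are strongly convex, then (S1) implies (S2) at every regular move reached. The FSN path, if regular, then passes all tests unless the recursion meets an index with $\alpha_j=\beta_j=0$.

*Proof.* Suppose that the downstream FSN laws agree with the model near the path. Then the global and local functions $Q_t^i$ agree near $(\bar z_t,\bar a_t)$. By convexity, the local solution of the move is global. By uniqueness, it is the FSN action. Induction proves part 1.

For part 2, (S1) gives $Q_t^i(\bar z_t,a)\ge Q_t^i(\bar z_t,\bar a_t)-O(|a-\bar a_t|^2)$. By convexity, $\bar a_t$ is a minimizer. By (7), the map $\varepsilon(p)$ in the proof of Lemma IV.2 can be chosen to act on $a_t$ alone. For such prices, strong convexity gives a unique Lipschitz minimizer. That proof then yields (S2). On the FSN path, (N), $\nabla_\eta\tilde q=0$ and $\kappa\ge0$ are necessary, as shown in the two lemmas. This gives the last assertion. ∎

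## V. Linear-quadratic case

Now let the dynamics and constraints be affine and the costs quadratic, with arbitrary cross terms. Then $\Xi_t$ and $F_t$ are affine and $V_t^i$ is quadratic. These maps depend on the path only through the *index sets* selected in the recursion, namely $b$, $y_+$, $h_+$ and $h_0$.

Since $q^i=g_t^i+V_{t+1}^i(f_t,\lambda)$, only $F_t,V_t^1,V_t^2$ need be passed backwards. Testing a regular path thus takes $O(K(n+\ell)^3)$ arithmetic operations. The adjacent affine pieces of the laws are never enumerated.

**Proposition V.1.** Consider a separable game with $x_{k+1}=A_kx_k+B_k^1u_k^1+B_k^2u_k^2$. Let $g_k^i$ equal $\frac12\sum_ju_k^{j\prime}R_k^{ij}u_k^j+c_k^{i\prime}v_k$ plus a fixed quadratic in $(x_k,v_k)$, with the first term absent for $k=K$. Assume that $A_k$, $B_k^i$ and the symmetric matrices $R_k^{ii}$ are square and invertible. For $c=(c_k^i)$ outside finitely many hyperplanes, (R4) holds at every sequential move reached by the recursion, for every path and every $x_0$.

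*Proof.* Use $A_kx_k+B_k^1u_k^1$ as the follower's position. Each sequential move then has the form $z_{t+1}=Az+Ba$ and costs the mover $\frac12a'Ra$, with $A,B,R$ invertible. We show by backward induction that $\partial_zF_t$ has full row rank. This implies (R4), since $b$ is empty and $\partial_aw=(\partial_zF_{t+1})B$.

At a sequential move, $V_t^i(z,\theta)$ is a minimum over $(z_{t+1},\lambda)$ in an affine set that does not depend on $z$. The envelope theorem gives $\nabla_zV_t^i=-(B^{-1}A)'R\,a(z,\theta)$. Hence
$$(\partial_zF_t)'=-(B^{-1}A)'R\,\partial_\theta a(z,\theta),$$
which is injective by (7).

At a simultaneous move, $F_t=(F_{t+1}(z,\lambda),h_0(z,\mu_0))$. For fixed index sets, this map is jointly affine in its arguments and $c$. If the rank is deficient, there is a vector $(\xi_1,\xi_2)$, independent of $c$, such that
$$\xi_1'F_{t+1}(z,0)+\xi_2'h_0(z,0)$$
does not depend on $z$. The induction hypothesis gives $\xi_2\ne0$. This expression vanishes on the path.

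It is a nonconstant affine function of $c$. Indeed, the current period's $c_k$ does not affect $F_{t+1}$, a change in $c_k$ can reproduce the effect of any change in $\mu_0$, and $\partial_{\mu_0}h_0$ is invertible. So $c$ lies in a hyperplane. There are finitely many choices of index sets. ∎

In this generic class, under the assumptions of Remark IV.1, regularity requires only the usual constraint qualification (R2).

### A. FSN solution as a linear complementarity problem

We construct mixed problems $\mathrm{LCP}_t(z)$ of the form

$$\Phi_{t,j}(z,\omega)=0\quad(j\notin\mathsf B_t),\qquad 0\le\omega_j\perp\Phi_{t,j}(z,\omega)\ge0\quad(j\in\mathsf B_t). \tag{9}$$

Here $\Phi_t$ is affine and has as many components as $\omega$. The tail of actions $\mathbf a(\omega)$ is a subvector of $\omega$. The problem at $T$ is empty. Given the problem at $t+1$, abbreviate $\Phi=\Phi_{t+1}(f_t(z,a),\omega)$ and $\mathsf B=\mathsf B_{t+1}$.

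*Sequential move.* Choose $\rho_t>0$ and put

$$\Psi^i=J_t^i(z,a,\mathbf a(\omega))+\rho_t\sum_{j\in\mathsf B}\omega_j\Phi_j,\qquad \mathcal L^i=\Psi^i-\pi'\Phi-\mu'h_t^i . \tag{10}$$

The new unknown is $(a,\omega,\pi,\mu)$, with sign constraints on $\omega_{\mathsf B}$, $\pi_{\mathsf B}$ and $\mu$. The new map is $(\nabla_a\mathcal L^i,\nabla_\omega\mathcal L^i,\Phi,h_t^i)$.

This is the KKT system for minimizing $\Psi^i$ subject to $h_t^i\ge0$ and to the downstream system with orthogonality dropped. The multiplier of $\omega_j\ge0$ is $\partial\mathcal L^i/\partial\omega_j$.

*Simultaneous move.* If $f_t$ does not depend on $a$, append the KKT conditions of the static game with costs $g_t^i$ to the downstream system. Otherwise, write the system (10) for each player, with her own copy of $(\omega,\pi)$ and with $\nabla_{a^i}$ in place of $\nabla_a$. Stack the two systems and read the tail from the first copy.

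A solution is *strict* if it meets two recursive requirements:

- Its downstream part is a strict solution of the downstream problem, and the two copies agree if there are two.
- Wherever (10) is used, $\partial\mathcal L^i/\partial\omega_j+\pi_j>0$ for every $j\in\mathsf B$.

Strictness does not require strict complementarity of the game's constraints.

**Theorem V.1.** Consider an LQ game and an initial state $x_0$.

1. There are finitely many regular stable FSN paths. If the penalties $\rho_t$ are chosen large enough, in decreasing order of $t$, each of these paths is given by a strict, isolated solution of $\mathrm{LCP}_0(x_0)$.
2. For any penalties, let a strict solution have a regular path. This path is a stable FSN path if and only if the matrices $H_t$ met in the recursion are positive definite. If the game satisfies the hypotheses of Corollary IV.1, including strong convexity, the path is the global FSN path.
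3. The problem has at most $3\cdot4^K\ell$ unknowns if $v$ does not enter the dynamics, and at most $3\cdot16^K\ell$ otherwise.

*Proof.* Let $\bar\omega$ solve $\mathrm{LCP}_t(\bar z_t)$. Call a complementary pair *degenerate* if both members vanish at $\bar\omega$. Let $\nu(z,\omega)$ collect the equations in (9) and the vanishing member of each nondegenerate pair. We maintain the following property by backward induction.

> **(P)** There are $d_t$ degenerate pairs. One member of each can be selected, forming a vector $\Lambda(z,\omega)$, so that the linear system $\nu=0$, $\Lambda=\lambda$ has a unique solution $\omega$ for every $(z,\lambda)$. At this solution, $\mathbf a(\omega)=\Xi_t(z,\lambda)$ and the other members of the degenerate pairs equal $F_t(z,\lambda)$.

The system is square, so (P) makes $(\nu,\Lambda)$ affine coordinates for $\omega$. Assume (P) for a strict solution $\bar\omega$ at $t+1$, and let move $t$ be regular.

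*Sequential move: multipliers.* Let $\hat w$ be the other members of the degenerate pairs. It equals $w$ plus a linear function of $\nu$. By (R4), the triple $(\eta,\nu,y)$ with $y=(\lambda,\hat w,b)$ is an affine coordinate system for $(a,\omega)$.

The constraints of the penalized program that are active at $(\bar a_t,\bar\omega)$ are exactly the coordinates $\nu$ and $y$. Suppose the multipliers of the slack constraints are zero. Stationarity then says that $\nabla_\eta\Psi^i=0$ and that the remaining multipliers are the corresponding partial derivatives of $\Psi^i$.

Let $\nu_j^*$ be the partner of $\nu_j$ in a nondegenerate pair, with value $\bar\nu_j^*>0$ at $\bar\omega$. The penalty is $\rho_t(\lambda'\hat w+\sum_j\nu_j\nu_j^*)$, and $J_t^i=\tilde q$ on $\{\nu=0\}$. At $(\bar a_t,\bar\omega)$ we therefore have

$$\nabla_\eta\Psi^i=\nabla_\eta\tilde q,\qquad \nabla_y\Psi^i=\kappa,\qquad \frac{\partial\Psi^i}{\partial\nu_j}=\frac{\partial J_t^i}{\partial\nu_j}+\rho_t\bar\nu_j^* . \tag{11}$$

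The last formula concerns the nondegenerate pairs; multipliers of equations have no sign restriction. Hence $(\bar a_t,\bar\omega)$ extends to a strict solution if and only if (S1) holds and the last quantities in (11) are positive. They are positive for large $\rho_t$.

*Sequential move: property (P).* Assume also (S2). The degenerate pairs of this strict solution consist of the coordinates $\theta$ and their multipliers. Select $\theta$ as the new $\Lambda$.

The new equations $\nu=0$ consist of stationarity, the old equations $\nu=0$, the equations $y_+=0$, and zero multipliers for slack constraints. On $\{\nu=0,\ y_+=0\}$ the penalty vanishes identically, so $\Psi^i=\tilde q$ there. Stationarity thus forces $\eta=\eta(z,\theta)$. This determines $(a,\omega)$, and then every multiplier, uniquely. The multiplier of $\theta$ is $\nabla_\theta\tilde q=F_t$. So (P) holds at $t$.

*Simultaneous move.* If $f_t$ does not depend on $a$, an extension exists exactly when (N) holds. Condition (R3) then gives (P), with selected members $(\Lambda,\mu_0)$.

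Otherwise $d_{t+1}=0$. For player $i$, use the coordinates $(a^i,\nu)$. On $\{\nu=0\}$ we have $\Psi^i=q^i$, so her conditions in $(a^i,\mu^i)$ are those in (N). The multipliers of the inequalities in $\nu$ are given by (11). A strict extension therefore exists exactly when (N) holds and these multipliers are positive, as they are for large $\rho_t$. The equations $\nu=0$ determine both copies from $(z,a)$ and make them equal. Condition (R3) determines $(a,\mu_+)$ from $(z,\mu_0)$, and stationarity determines the other multipliers. This is (P), with selected members $\mu_0$.

*Conclusion.* A regular stable path equals $\Xi_0(x_0,0)$, and $\Xi_0$ is determined by the index sets. So there are finitely many such paths. They pass all tests by Theorem IV.1, and the induction constructs their strict solutions. At each move one penalty serves all of them. Any nearby solution has $\nu=0$ and a parameter solving (3). By (F2) and (P), it is the same solution. This proves part 1.

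For part 2, the same induction derives (N) and (S1) from strictness as long as (S2) has held downstream. Theorem IV.1 and Corollary IV.1 give the claims.

For part 3, each move adds its own decisions and constraints. A sequential move doubles the downstream size. A simultaneous move keeps that size, or quadruples it if $v$ enters the dynamics. The total is at most $\ell(\sum_{k=1}^K4^k+4^K)$, with $16$ in place of $4$ in the second case. ∎

### B. Limits of complementarity formulations

For $\tau>0$, consider the separable scalar game with $x_0=1$, $x_{k+1}=x_k+u_k^1+u_k^2$, and

$$J^1=\tfrac12\sum_k(u_k^1)^2+\tfrac12(v-x_K)^2+\tfrac12x_K^2,\qquad J^2=\tfrac12\sum_k(u_k^2)^2+\tfrac\tau2v^2 . \tag{12}$$

The leader's terminal decision $v$ satisfies $0\le v\le2x_K$.

**Theorem V.2.** The game (12) has strongly convex stage problems and a unique FSN solution, whose path is regular and stable. Let $u_0^1(\tau)$ be the leader's first action.

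Consider any problem of the form (9) with $N$ unknowns, together with an affine output $o(\omega)$. Let all their coefficients be polynomials in $\tau$ of degree at most $\delta$. Suppose that, for infinitely many $\tau>0$, it has a solution near which all solutions satisfy $o(\omega)=u_0^1(\tau)$. Then

$$(N+1)\,\delta\ \ge\ \tfrac12\,4^K .$$

*Proof.* The terminal decision is $v=x_K$ for $x_K\ge0$. Use the running sum of $x_0$ and the sequential actions as the position. Consider a sequential move followed by $j$ others. On $z\ge0$, write the continuation values of the mover and her opponent as $\frac12P_jz^2$ and $\frac12S_jz^2$. The mover goes from $z$ to $z/(1+P_j)$, so

$$(P_0,S_0)=(\tau,1),\qquad P_{j+1}=\frac{S_j}{(1+P_j)^2},\qquad S_{j+1}=\frac{P_j}{1+P_j}.$$

From $z<0$, the last mover goes to $0$. On that half-line the same recursion then applies, starting from $(P_1,S_1)=(0,1)$. All continuation values are therefore convex, and all sequential objectives are strongly convex. No constraint is active on the path, and $H_t=1+P_j>0$. This proves the first assertion.

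We next show that the rational function $P_j(\tau)$ has degree $2^j$. At every point of the Riemann sphere, at least one of the following holds:

- (i) $P_j$ and $S_j$ are finite and nonzero;
- (ii) both are finite nonnegative real numbers;
- (iii) $P_j$ has a pole and $S_j/P_j$ is finite.

This is true for $j=0$. Case (ii) is preserved. Case (iii) gives $(P_{j+1},S_{j+1})=(0,1)$. Case (i) is preserved unless $1+P_j$ has a zero, say of order $e$. Then $P_{j+1}$ and $S_{j+1}$ have poles of orders $2e$ and $e$, which is case (iii).

Thus the poles of $P_{j+1}$ are exactly the zeros of $1+P_j$, with doubled multiplicities. The degree doubles at each step. It follows that $u_0^1=-P_{2K-1}/(1+P_{2K-1})$ has degree $4^K/2$.

Now take a solution $\bar\omega$ as in the statement. Form the linear system that sets to zero every $\Phi_j$ and every sign-constrained $\omega_j$ that vanishes at $\bar\omega$. Its solutions near $\bar\omega$ solve (9). So $o=u_0^1(\tau)$ on its entire affine solution set.

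Evaluate $o$ at a basic solution of this system. By Cramer's rule, the result is a quotient of polynomials of degree at most $(N+1)\delta$, drawn from a finite list independent of $\tau$. One quotient in the list agrees with $u_0^1$ at infinitely many points, and hence identically. Comparing degrees gives the bound. ∎

**Remark V.1.** For fixed penalties, the coefficients of our LCP are affine in $\tau$. Some integer vector of penalties works for infinitely many $\tau$, because there are only countably many such vectors. Theorem V.2 thus applies with $\delta=1$, and the order $4^K$ is optimal in this class. The LCP of [1] has degree at most two in the simultaneous-stage data. No correction of it can keep both bounded degree and size polynomial in $K$. The recursion of Section IV avoids the bound by repeated matrix inversion.

The next example shows that convexity for the follower alone, as assumed in [1, Theorem IV.2], is not enough for an exact global LCP with rational data.

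**Example V.1.** Let $K=2$, $x_0=-\frac14$, $x_1=x_0+u_0^2$ and $x_2=x_1+u_1^1$. The terminal decisions satisfy $0\le v^i\le x_2+10$, and

$$\begin{aligned}
J^1&=\tfrac12(u_0^1)^2+\tfrac12(u_1^1)^2+\tfrac12(v^1)^2-v^1x_2+(v^2)^2-v^2,\\
J^2&=(u_0^2)^2+\tfrac12(u_1^2)^2-\tfrac12(u_1^1)^2+\tfrac12(v^2)^2-v^2x_2+v^1 .
\end{aligned}$$

Here $v^1=v^2=x_2^+$. The players' values in period 1 are $W$ and $-W$, where

$$W(x)=\min_{r\ge-10}\big\{\tfrac12(r-x)^2+\tfrac12(r^+)^2-r^+\big\}.$$

Since $W(x)-\frac12x^2$ is concave, the follower's first objective $(x_1-x_0)^2-W(x_1)$ is strongly convex. So is her second one.

On $[-1,0]$ we have $W(x)=\min\{0,\frac14(x-1)^2-\frac12\}$. At $x_1=1-\sqrt2$, the one-sided derivatives of her first objective are $\frac52-2\sqrt2<0$ and $\frac52-\frac32\sqrt2>0$. Every FSN solution therefore has $x_1=1-\sqrt2$.

A solvable LCP with rational data has a rational solution. So no such LCP, of any size and with a rational affine output, returns only FSN paths of this game. ∎

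## VI. Numerical illustration

We run the recursion on Example IV.1 along the path $(u^1,u^2,v)=(-x_0,0,0)$, with $r=x_0+u^1$.

At the terminal move, the constraint $v\ge0$ is weakly active. With its multiplier $\lambda$ as parameter,
$$v=F=x_1+\lambda,\qquad V^1=\tfrac12\lambda^2-x_1,\qquad V^2=x_1+\lambda .$$

At both sequential moves $\partial_aw=1$, so (R4) holds and $\eta$ is empty. The remaining steps are as follows.

| Mover | $w$ | $\tilde q$ | $(\alpha,\beta)$ | Model passed upstream |
|---|---|---|---|---|
| Follower | $r+u^2+\lambda$ | $\frac12(w-\lambda-r)^2+w$ | $(0,1)$ | $\theta=\lambda$, $F=r+\theta$, $V^1=\frac12\theta^2+\theta$ |
| Leader | $x_0+u^1+\lambda$ | $\frac12(w-\lambda-x_0)^2+\frac12\lambda^2+\lambda$ | $(1+x_0,-x_0)$ | no parameter |

The follower has $H_t=1$ and passes one kink to the leader. Both of the leader's multipliers are positive for $-1<x_0<0$, so she stays at that kink. All tests pass, in agreement with the direct calculation.

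To perturb the game, append its coefficients to the state as constant components and apply Theorem IV.1. The index sets are unchanged. Every nearby game therefore has a stable FSN path on which $v$ and its multiplier are both zero. Strict complementarity thus fails on an open set of games.

The same calculation also solves a nonseparable game. Move $v$ to the simultaneous stage of period 0 and substitute $x_1=x_0+u^1+u^2$. The cost then contains the products $u^1v$ and $u^2v$, and the constraint involves $u$, but the table is unchanged.

## VII. Conclusions

We replaced the frozen-parameter theorem of [1] by necessary and sufficient conditions for regular, stable FSN paths, without separability or strict complementarity. In LQ games these conditions lead to a single mixed LCP. When $v$ does not enter the dynamics, its size $O(4^K)$ is optimal among formulations of bounded polynomial degree.

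Two cases remain outside the characterization: paths on which a mover cannot control her active constraints and inherited kinks independently, and simultaneous moves that affect the state while inheriting a kink. Example V.1 shows that ties between distant optimal actions require a different kind of formulation.
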